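\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{FedCM Is an Accelerated Method:\\ Client-level Momentum with Three or More Local Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
FedCM (Xu et al., 2021) is a federated learning algorithm with stateless clients, whose local steps mix a stochastic gradient with a momentum vector sent by the server. With one local step it is the heavy-ball method, which does not attain Nesterov's rates. We prove that with $K\ge3$ local steps and plain model averaging, FedCM is accelerated. After $T$ rounds on $L$-smooth convex losses, the optimization error of the last iterate is $\tO(LD/(KT^2))$, where $D$ is the initial squared distance to a minimizer. With condition number $\kappa$, it decays on a time scale of $\sqrt{\kappa/K}+\log^2K$ rounds, and no constant tuning of FedCM improves the term $\sqrt{\kappa/K}$. The bounds allow heterogeneous clients and partial participation, need no bound on the gradients, and extend to non-convex losses.
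\end{abstract}

\section{Introduction}

Federated learning trains one model on data held by many clients, of which only a few take part in each round \cite{mcmahan}. FedCM, proposed by Xu, Wang, Wang and Yao \cite{xu}, suits this setting because its clients remember nothing between rounds. The server sends a model and a momentum vector, and the clients add the same momentum to each of their local steps.

The theory of such methods has two gaps.

\textbf{No Speedup from Momentum.} The main theorem of \cite{xu} assumes $\|\nabla f\|\le G$. Its convex bound contains $G\sqrt{D/T}$ even for identical clients with exact gradients, and this term improves with neither momentum nor local steps. Cheng et al.\ \cite{cheng} removed $G$ in the non-convex case with full participation, and obtained the rate of minibatch SGD.

\textbf{Acceleration under Heterogeneity.} FedAc \cite{fedac} combines acceleration and local steps into the optimization term $LD/(KT^2)$. Its analysis is for identical clients, and it reaches general convex losses through regularization. Its authors leave heterogeneous clients, a direct convex method and non-convex losses for future work.

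We show that FedCM itself fills both gaps.

\textbf{Contributions.}
\begin{enumerate}
\item We prove accelerated last-iterate bounds for FedCM on strongly convex and general convex losses, and a bound on non-convex losses. We use the assumptions of \cite{xu} without the gradient bound, and $K\ge3$. To our knowledge, this is the first optimization term $LD/(KT^2)$ for heterogeneous, sampled and stateless clients under these assumptions.
\item The main drift term of our convex bound never exceeds the statistical error of one client per round. When that error is small, the bound improves on accelerated minibatch SGD by a factor of up to $K$. Even for identical clients it improves on the bound of FedAc, by a factor of up to $K^{1/3}$. Both factors are up to logarithms.
\item We prove that the linear rate $\sqrt{K/\kappa}$ is tight over all constant hyperparameters of FedCM.
\end{enumerate}

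\section{Related works}

Applying server momentum unchanged through the local steps also appears in Mime \cite{mime}. The closest later analysis of FedCM is \cite{cheng}, where it is called FedAvg-M. Zaccone et al.\ \cite{zaccone} show that momentum does not remove the effect of heterogeneity under cyclic participation.

For convex losses, FedAvg is analyzed in \cite{wps,glasgow}. The standard accelerated baseline is minibatch accelerated SGD \cite{lan,wps}, whose optimization term does not depend on $K$. FedChain \cite{hou} warm-starts this baseline with FedAvg and keeps its time scale $\sqrt\kappa$. The bounds closest to ours are those of Yuan and Ma \cite{fedac}, who accelerate the local steps, and Khaled et al.\ \cite{khaled}, who accelerate the server step. Both treat identical clients. Other improvements use client state \cite{gcs} or similarity of Hessians \cite{patel}, and we use neither. Luo et al.\ \cite{luo} show that local steps help on weakly convex losses.

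Our proof borrows several tools. The virtual clients and the sequence $z_t$ are as in \cite{xu}. We treat client drift as an inexact oracle \cite{dgn}. Comparison with running averages and the suffix argument come from last-iterate analyses of subgradient methods \cite{zg,sz}. The Moreau envelope is used as in \cite{dd,mj}. The new ingredient is an energy built from running averages at $O(\log K)$ time scales (Lemmas \ref{scales} and \ref{energy}).

\section{Preliminaries}
\subsection{Notations and Problem Formulation}

Write $[n]=\{0,\dots,n-1\}$. There are $N$ clients with losses $f_i$ on a Euclidean space, and the objective is
\[
f(x)=\frac1N\sum_{i\in[N]}f_i(x),\qquad f^*=\inf f>-\infty .
\]
Let $F=f(x_0)-f^*$. In the convex cases we assume that a minimizer $x^*$ exists and let $D=\|x_0-x^*\|^2$. We exclude the trivial case $F=0$. There are $T\ge1$ rounds. In each, $S$ clients are sampled uniformly without replacement, independently of everything else, and each takes $K$ local steps.

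\section{Algorithm}
\subsection{FedCM algorithm}

Algorithm \ref{alg} is the method of \cite{xu}, with hyperparameters that may depend on the round.

\begin{algorithm}[h]
\caption{FedCM \cite{xu}}\label{alg}
\begin{algorithmic}[1]
\STATE Start from $x_0$ and $\Delta_0=0$
\FOR{$t\in[T]$}
\STATE Sample a set $\mathcal S$ of $S$ clients
\FOR{$i\in\mathcal S$ in parallel, starting from $x_{i,0}=x_t$, and $k\in[K]$}
\STATE Draw a stochastic gradient $g_{i,k}$ of $f_i$ at $x_{i,k}$
\STATE $x_{i,k+1}=x_{i,k}-\eta_{l,t}\big(\alpha_tg_{i,k}+(1-\alpha_t)\Delta_t\big)$
\ENDFOR
\STATE $\Delta_{t+1}=\frac1{\eta_{l,t}KS}\sum_{i\in\mathcal S}(x_t-x_{i,K})$
\STATE $x_{t+1}=x_t-\eta_{g,t}\Delta_{t+1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We choose $\alpha\in(0,1]$, $s>0$ and $\tau\in[0,1/4]$, and set
\begin{equation}\label{params}
\alpha_t=\frac{\alpha}{1+\tau\alpha t},\qquad \eta_{g,t}=K\eta_{l,t}=\frac{s}{\alpha_t}.
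\end{equation}
For $\tau=0$ the hyperparameters are constant. Only the general convex case uses $\tau>0$. Define
\[
h=\frac sK,\qquad u_t=-(1-\alpha_t)\eta_{g,t}\Delta_t,\qquad A_t=\frac{1/\alpha_t-\tau}{1-2\tau},\qquad z_t=x_t+A_tu_t .
\]

\begin{lemma}\label{form}
Under \eqref{params}, $u_0=0$ and
\begin{gather*}
x_{i,k+1}=x_{i,k}+\frac{u_t}K-hg_{i,k},\qquad x_{t+1}=\frac1S\sum_{i\in\mathcal S}x_{i,K},\\
u_{t+1}=\frac{A_t-1}{A_{t+1}}(x_{t+1}-x_t),\qquad z_{t+1}=x_t+A_t(x_{t+1}-x_t).
\end{gather*}
\end{lemma}
\begin{proof}
The first line is a substitution. The server step gives $u_{t+1}=\alpha_t(1/\alpha_{t+1}-1)(x_{t+1}-x_t)$. Since $1/\alpha_{t+1}=1/\alpha_t+\tau$, we have $(1-2\tau)(A_t-1)=1/\alpha_{t+1}-1$ and $(1-2\tau)A_{t+1}=1/\alpha_t$. The second line follows.
\end{proof}

So the server simply averages the local models. For $\tau=0$, $z_t=x_t+\frac{1-\alpha}\alpha(x_t-x_{t-1})$ is the auxiliary sequence of \cite{xu}, with $x_{-1}=x_0$.

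\subsection{Discussions}

For $K=1$, FedCM is the heavy-ball method. No constant tuning of that method has an accelerated worst-case rate on smooth strongly convex functions \cite{gtd}, and no predetermined schedule gives its last iterate the rate $O(T^{-2})$ on smooth convex functions \cite{mz}. Local steps are therefore necessary for our result.

The following calculation motivates the proof but is not part of it. For one client with exact gradients and $K\to\infty$, a round follows $\dot y=u-s\nabla f(y)$ for unit time. Let $v=y(1)-y(0)$. Then $s(f(y(1))-f(y(0)))=\ip uv-\int_0^1\|\dot y\|^2$, and Jensen's inequality gives
\[
2sf(y(1))+\|v\|^2\le 2sf(y(0))+\|u\|^2-\|v-u\|^2 .
\]
A round thus dissipates energy however large $s$ is. Moreover, all clients add the same vector $u$, so momentum does not amplify their disagreement. The work lies in preserving this inequality under discrete steps, noise, heterogeneity and sampling.

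\section{Convergence analysis}

\begin{assumption}[Smoothness]\label{a1}
Every $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Convexity]
Every $f_i-\frac\mu2\|\cdot\|^2$ is convex, where $\mu\in[-L,L]$. We write $\rho=\max\{-\mu,0\}$.
\end{assumption}

The case $\mu=-L$ follows from smoothness, so general smooth non-convex losses are included.

\begin{assumption}[Stochastic gradients]
Each stochastic gradient uses a fresh independent sample, is unbiased, and has variance at most $\sigma_l^2$.
\end{assumption}

\begin{assumption}[Bounded heterogeneity]\label{a4}
$\frac1N\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma_g^2$ for all $x$.
\end{assumption}

Let $q=\frac{N-S}{S(N-1)}\le\frac1S$, with $q=0$ if $S=N$. The noise levels of one client and of one round are
\[
\sigma^2=\frac{\sigma_l^2}K+\sigma_g^2,\qquad \bar\sigma^2=\frac{\sigma_l^2}{KS}+q\sigma_g^2 .
\]
They satisfy $q\sigma^2\le\bar\sigma^2\le\sigma^2$. For $\rho>0$, define the Moreau envelope
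\[
\varphi(z)=\min_w\{f(w)+2\rho\|w-z\|^2\}.
\]
The minimizer $w$ is unique, and $\nabla\varphi(z)=4\rho(z-w)=\nabla f(w)$ \cite{dd}. In particular, $\|\nabla f(z)\|\le\frac54\|\nabla\varphi(z)\|$ when $\rho=L$.

\begin{theorem}\label{main}
Let Assumptions \ref{a1}--\ref{a4} hold and let $K\ge3$. There are hyperparameters of the form \eqref{params} for which FedCM satisfies the following.
\begin{enumerate}
\item \textbf{Strongly convex:} If $\mu>0$, let $\kappa=L/\mu$ and $\gamma=\min\{\sqrt{K/\kappa},1/\log^2K\}$. With $\tau=0$ and an absolute constant $c_0>0$,
\[
\E f(x_T)-f^*=\tO\left(\Big(\mu+\frac LK\Big)De^{-c_0\gamma T}+\frac{\bar\sigma^2}{\mu T}+\frac{\sigma^2}{\mu T}\min\Big\{1,\frac\kappa{T^2}\Big\}+\frac{q\kappa\sigma^2}{\mu T^4}\right).
\]
\item \textbf{General convex:} If $\mu=0$, then with $\tau$ an absolute constant,
\[
\E f(x_T)-f^*=\tO\left(\frac{LD}{KT^2}+\sqrt{\frac{D\bar\sigma^2}T}+\min\bigg\{\sqrt{\frac{D\sigma^2}T},\sqrt[3]{\frac{LD^2\sigma^2}{T^3}}\bigg\}+\sqrt[3]{\frac{qLD^2\sigma^2}{T^4}}\right).
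\]
\item \textbf{Non-convex:} If $\mu=-\rho<0$, then with $\tau=0$,
\[
\frac1T\sum_{t\in[T]}\E\|\nabla\varphi(z_t)\|^2=\tO\left(\Big(\rho+\sqrt{\frac{\rho L}K}\Big)\frac FT+\sqrt{\frac{\rho F\bar\sigma^2}T}+\min\bigg\{\sqrt{\frac{\rho F\sigma^2}T},\sqrt[4]{\frac{L\rho^2F^3\sigma^2}{T^3}}\bigg\}\right).
\]
\end{enumerate}
In parts 1 and 2 the last term can be omitted if $qK\le T$, in particular if $S=N$ or $K\le ST$.
\end{theorem}

Here $\tO$ hides absolute constants and powers of $\log K$. In part 1, if the sum $Z$ of the three noise terms is positive, these terms also carry a power of $\log(e+\mu DT^2/Z)$. We have not optimized the constants. The proof is in Appendix \ref{proofs}.

Table \ref{tab} compares part 2 with earlier bounds, in terms of
\[
X=LD/T^2,\qquad Y=\sqrt{D\sigma^2/T}.
\]

\begin{table}[h]
\centering\small
\caption{General convex bounds. Logarithms and the common term $\sqrt{D\bar\sigma^2/T}$ are omitted. The last row is for $qK\le T$.}\label{tab}
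\begin{tabular}{lll}
\toprule
Method & Bound & Clients\\
\midrule
FedCM \cite{xu} & $G\sqrt{D/T}$ and further terms & heterogeneous, sampled\\
FedAvg \cite{wps} & $TX/K+T^{1/3}X^{1/3}Y^{2/3}$ & heterogeneous, $S=N$\\
Accelerated minibatch SGD \cite{lan,wps} & $X$ & heterogeneous, sampled\\
FedAc \cite{fedac} & $X/K+\min\{X^{1/3}Y^{2/3},T^{1/4}\sqrt{XY}\}$ & identical\\
Server acceleration \cite{khaled} & $X/K+(X/N)^{1/3}Y^{2/3}+\sqrt{XY}$ & identical\\
\midrule
FedCM, Theorem \ref{main} & $X/K+\min\{Y,X^{1/3}Y^{2/3}\}$ & heterogeneous, sampled\\
\bottomrule
\end{tabular}
\end{table}

When $Y\le X$, our bound is $\tO(X/K+Y)$. At $Y=X/K$ it is $\tO(X/K)$, against $X$ for accelerated minibatch SGD, $X/K^{2/3}$ for FedAc and $X/K^{1/2}$ for server acceleration. When $Y>X$, other rows can be better. If $S\le N/2$, however, then $\sigma^2\le2S\bar\sigma^2$, and our bound is always within a factor $\tO(S^{1/3})$ of the accelerated minibatch bound.

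In one regime no algorithm does better. Woodworth et al.\ \cite[Theorem 1]{wbss} prove that for $S=N\ge2$ identical clients and sufficiently large dimension, every algorithm with $K$ stochastic gradients per client and round has worst-case error $\Omega(\min\{X/\log^2N,\sqrt{D\sigma_l^2/(KT)}\})$. Hence part 2 is minimax optimal up to logarithms if $S=N\ge2$, $\sigma_g^2\le\sigma_l^2/K$ and $X/K\le Y\le X$. For identical clients, accelerated SGD on a single client attains $X/K^2+Y$ \cite{wbss}. That option does not converge to $f^*$ under heterogeneity.

For $\rho=L$, part 3 bounds the same quantity as \cite{xu}. It removes $G$ and has a drift term of order $T^{-3/4}$ in place of $T^{-2/3}$. In this case it does not improve on the full-participation bound of \cite{cheng}, who tune the two learning rates separately. For $\rho\ll L$, it shows a joint gain from momentum and local steps. The envelope gradient is then a weaker measure than the gradient norm used in \cite{luo}.

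Finally, the linear rate in part 1 cannot be improved by tuning.

\begin{proposition}\label{lower}
Let $K\ge1$ and $\kappa=L/\mu>12K$. For any constant $\alpha\in(0,1]$ and $\eta_l,\eta_g>0$, there is $\lambda\in[\mu,L]$ such that FedCM with exact gradients of $f_i(x)=\lambda x^2/2$ and $x_0\ne0$ satisfies
\[
\limsup_{t\to\infty}|x_t|^{1/t}\ge1-\sqrt{12K/\kappa}.
\]
\end{proposition}

Thus, without noise or heterogeneity, the best worst-case contraction factor of FedCM is $1-\Theta(\sqrt{K/\kappa})$ whenever $K\ge3$ and $\kappa>12K\log^4K$.

\section{Conclusion}

Three local steps turn client-level momentum into an accelerated method, with plain averaging and no client state. Further local steps reduce the optimization error, and the analysis tolerates heterogeneity and client sampling. We leave open the case $K=2$, and whether the dependence on $\sigma_g$ in the drift terms is tight.

\appendix
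\section{Proofs}\label{proofs}

The letters $c,C$ denote positive absolute constants that may change between occurrences.

\subsection{Preliminary lemmas}

\begin{lemma}\label{jensen}
If points $y_i$, $i\in[N]$, have mean $\bar y$ and $V=\frac1N\sum_i\|y_i-\bar y\|^2$, then
\[
f(\bar y)\le\frac1N\sum_if_i(y_i)+\sigma_g\sqrt V+\frac\rho2V .
\]
\end{lemma}
\begin{proof}
Average $f_i(y_i)\ge f_i(\bar y)+\ip{\nabla f_i(\bar y)}{y_i-\bar y}-\frac\rho2\|y_i-\bar y\|^2$ over $i$. Subtracting $\nabla f(\bar y)$ from each gradient leaves the average unchanged. Now apply Cauchy--Schwarz and Assumption \ref{a4}.
\end{proof}

We next fix the time scales. Let $J$ be the largest integer $J\ge1$ with $K\ge10^4(J+1)(2^{J+1}-1)$, and let $J=0$ if there is none. For $0\le j\le J$, set
\[
\theta_j=2^{-j},\qquad \pi_j=\frac{2^j}{2^{J+1}-1},\qquad M=K\pi_0,\qquad \ell=M(J+1).
\]
Then
\[
\sum_j\pi_j=1,\qquad K\pi_j\theta_j=M,\qquad K\theta_j\ge M\ge\max\{3,J+1\},
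\]
and $M\ge10^4(J+1)$ if $J\ge1$. Maximality of $J$ gives $M\le3\cdot10^4(J+2)$. Together with $K=M(2^{J+1}-1)$, this yields $c\log K\le\ell\le C\log^2K$.

\begin{lemma}\label{scales}
Let $d_k$, $k\in[K]$, and $r_0^j$, $0\le j\le J$, be arbitrary vectors. Define
\begin{gather*}
e_k^j=r_k^j-d_k,\qquad r_{k+1}^j=(1-\theta_j)e_k^j,\qquad b_k=\sum_{l<k}d_l,\qquad b=b_K,\\
B_j=\sum_{k\in[K]}\Big(\theta_j(2-\theta_j)\|e_k^j\|^2+\tfrac9{10}\|d_k\|^2\Big),\qquad W=M\sum_jB_j .
\end{gather*}
Then for all $j$ and $0\le k\le K$,
\begin{equation}\label{sup}
\|r_k^j\|^2\le\frac{20(J+1)}MW,\qquad \|b_k\|^2\le100W,
\end{equation}
and
\begin{equation}\label{gap}
\|b\|^2+M\sum_j\Big(\big\|r_K^j+\tfrac{\pi_j}Mb\big\|^2-\|r_K^j\|^2\Big)\le0.99\,W .
\end{equation}
\end{lemma}
\begin{proof}
Fix $j\ge1$ and put $y_k=r_k^j-r_k^{j-1}$. For $k<K$, let $n_k=\|e_k^j\|+\|e_k^{j-1}\|$. We have
\[
y_k=e_k^j-e_k^{j-1},\qquad y_{k+1}-y_k=\theta_j(2e_k^{j-1}-e_k^j),\qquad \|y_k\|,\|y_{k+1}\|\le n_k .
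\]
Hence $\big|\|y_{k+1}\|^2-\|y_k\|^2\big|\le4\theta_jn_k^2$. Also $\min_{k<K}\|y_k\|^2\le\frac1K\sum_kn_k^2\le\theta_j\sum_kn_k^2$. Therefore
\[
\max_{k\le K}\|y_k\|^2\le5\theta_j\sum_kn_k^2\le10(B_j+B_{j-1}).
\]
At level zero, $r_k^0=0$ for $k\ge1$, and $\|r_0^0\|^2=\|e_0^0+d_0\|^2\le3B_0$. Write $r_k^j$ as $r_k^0$ plus the differences between consecutive levels. Cauchy--Schwarz gives the first bound in \eqref{sup}.

Put $W_j=K\theta_jB_j$, so that $W=\sum_j\pi_jW_j$. Summing $d_l=r_l^j-r_{l+1}^j-\theta_je_l^j$ and using Cauchy--Schwarz,
\begin{equation}\label{partial}
b_k=r_0^j-r_k^j-\theta_j\sum_{l<k}e_l^j,\qquad \Big\|\theta_j\sum_{l<k}e_l^j\Big\|^2\le\frac{W_j}{2-\theta_j}.
\end{equation}
Choose $j$ with $W_j\le W$. Since $M\ge J+1$, we get $\|b_k\|\le(2\sqrt{20}+1)\sqrt W\le10\sqrt W$.

The left side of \eqref{gap} equals $\sum_j\pi_jI_j$, where
\[
I_j=(1+\pi_j/M)\|b\|^2+2\ip{r_K^j}b .
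\]
For $j=0$ we have $r_K^0=0$, $\pi_0/M=1/K$, and $B_0\ge\frac9{10}\|d_0\|^2+\frac{19}{10}\sum_{k\ge1}\|d_k\|^2$. Weighted Cauchy--Schwarz and $K\ge3$ give
\[
I_0\le\Big(1+\frac1K\Big)\Big(\frac{10}{19}+\frac{100}{171K}\Big)W_0\le0.97\,W_0 .
\]
For $j\ge1$ we have $2-\theta_j\ge3/2$. By \eqref{partial}, Young's inequality and \eqref{sup},
\[
I_j\le\|b+r_K^j\|^2+\frac{\|b\|^2}M\le\frac54\cdot\frac23W_j+5\|r_0^j\|^2+\frac{100W}M\le\frac56W_j+\frac{200(J+1)}MW .
\]
In this case $J\ge1$, so the last term is at most $0.02W$. Averaging with the weights $\pi_j$ proves \eqref{gap}.
\end{proof}

\subsection{Proof of the main theorem}

All our hyperparameter choices satisfy
\begin{equation}\label{standing}
Lh\le\tfrac1{10},\qquad \alpha\le c_1/\ell,\qquad \rho s\le c_1\alpha^2,\qquad \tau\le c_1,\qquad \tau=0\ \text{ if }\rho>0,
\end{equation}
where $c_1$ is a sufficiently small absolute constant. The constants in the lemmas do not depend on $c_1$. We measure the error of one round by
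\[
\eps=s\big(\bar\sigma^2+\min\{1,Ls\}\sigma^2\big).
\]

For the analysis, let all $N$ clients run their local steps, and draw $\mathcal S$ afterwards. This does not change the law of the server iterates. In the lemmas we fix a round $t$ and condition all expectations on the earlier rounds. We drop the index $t$ and mark quantities of round $t+1$ by a superscript $+$. Let $\bar x_k$ and $\bar g_k$ be the means of $x_{i,k}$ and $g_{i,k}$ over all $N$ clients, and set
\[
d_k=h\bar g_k,\qquad p_{k+1}=\bar x_k-d_k,\qquad V_k=\frac1N\sum_i\|x_{i,k}-\bar x_k\|^2,\qquad \xi=x^+-\bar x_K .
\]
With $b_k$ and $b$ as in Lemma \ref{scales}, Lemma \ref{form} gives
\begin{equation}\label{dyn}
\bar x_k=x+\frac kKu-b_k,\qquad u^+=(1-\omega)(u-b+\xi),\qquad z^+=x+A(u-b+\xi).
\end{equation}
Here $\omega=(1+\tau')/(A+\tau')$ and $\tau'=A^+-A=\tau/(1-2\tau)$. Note that $A\ge1/\alpha\ge\ell/c_1$, $1/A\le\omega\le2/A$ and $\rho sA^2\le c_1$.

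First we bound the client drift. The bound does not involve the momentum.

\begin{lemma}\label{drift}
For $0\le k\le K$, $\E V_k\le Cs^2\sigma^2$. Given all local runs, $\xi$ has mean zero. Moreover, $\E\|\xi\|^2\le Cqs^2\sigma^2\le Cs\eps$.
\end{lemma}
\begin{proof}
Let $y_0=x$ and $y_{k+1}=y_k+u/K-h\nabla f(y_k)$, and put $m_k=\frac1N\sum_i\E\|x_{i,k}-y_k\|^2$. The map $\mathrm{id}-h\nabla f_i$ is the gradient of a convex $(1+h\rho)$-smooth function, so it is $(1+1/K)$-Lipschitz. Separate the gradient noise, and apply Young's inequality and Assumption \ref{a4} at $y_k$. This gives
\[
m_{k+1}\le(1+1/K)^3m_k+(K+1)h^2\sigma_g^2+h^2\sigma_l^2 .
\]
Since $m_0=0$, we get $\E V_k\le m_k\le2e^3s^2\sigma^2$. Given the local runs, the mean of a uniform sample without replacement is unbiased and has variance $qV_K$.
\end{proof}

Next, the mean gradient acts as an inexact oracle for $f$.

\begin{lemma}\label{oracle}
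There are numbers $\delta_k$, with $\sum_{l=k}^{K-1}\delta_l\le CK\eps$ for every $k\in[K]$, such that for every square-integrable $w$ determined before the gradients of step $k$ are drawn,
\[
\E[f(p_{k+1})-f(w)]\le\E\Big[\ip{\bar g_k}{\bar x_k-w}-\tfrac{19}{20}h\|\bar g_k\|^2+\tfrac\rho2\|\bar x_k-w\|^2\Big]+\delta_k .
\]
\end{lemma}
\begin{proof}
Expand $f_i$ at $x_{i,k}$, bounding $f_i(p_{k+1})$ from above and $f_i(w)$ from below. With $\hat g=\frac1N\sum_i\nabla f_i(x_{i,k})$, averaging gives
\[
f(p_{k+1})-f(w)\le\ip{\hat g}{p_{k+1}-w}+\tfrac L2\big(h^2\|\bar g_k\|^2+V_k\big)+\tfrac\rho2\big(\|\bar x_k-w\|^2+V_k\big).
\]
Unbiasedness and independence give
\[
\E\ip{\hat g}{p_{k+1}-w}\le\E\big[\ip{\bar g_k}{\bar x_k-w}-h\|\bar g_k\|^2\big]+h\sigma_l^2/N .
\]
So the inequality holds with $\delta_k=L\E V_k+h\sigma_l^2/N$. If $Ls\le1$, this is at most $C\eps$ by Lemma \ref{drift}.

Now let $Ls>1$. The same calculation for a single client gives
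\begin{equation}\label{single}
\E[f_i(x_{i,k}-hg_{i,k})-f_i(w)]\le\E\Big[\ip{g_{i,k}}{x_{i,k}-w}-\tfrac{19}{20}h\|g_{i,k}\|^2+\tfrac\rho2\|x_{i,k}-w\|^2\Big]+h\sigma_l^2 .
\end{equation}
Average over $i$. On the left, apply Lemma \ref{jensen} to the points $x_{i,k}-hg_{i,k}$, which have mean $p_{k+1}$ and variance $V_{k+1}$. On the right, separate means from deviations and use
\[
\frac1N\sum_i\Big(\ip{g_{i,k}-\bar g_k}{x_{i,k}-\bar x_k}-\frac h2\|g_{i,k}-\bar g_k\|^2\Big)=\frac{V_k-V_{k+1}}{2h}.
\]
This proves the inequality with
\[
\delta_k=\E\Big[\frac{V_k-V_{k+1}}{2h}+\sigma_g\sqrt{V_{k+1}}+\frac\rho2(V_k+V_{k+1})\Big]+h\sigma_l^2 .
\]
The first term telescopes. By Lemma \ref{drift} and $\rho s\le1$, every tail sum is at most $CKs\sigma^2\le CK\eps$.
\end{proof}

We now define the energy. It uses running averages, which we call anchors:
\[
a_{k+1}^j=(1-\theta_j)a_k^j+\theta_jp_{k+1},\qquad 0\le j\le J .
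\]
The final anchors of a round are the initial anchors of the next. They appear only in the analysis, and their values at $t=0$ will be chosen later. Put
\[
r_k^j=\bar x_k-a_k^j-\frac{\pi_j}Mu,\qquad P_k=\sum_j\pi_jf(a_k^j)-f^*,\qquad R_k=M\sum_j\|r_k^j\|^2,
\]
and
\[
\cE=2sP_0+\|u\|^2+R_0\ge0 .
\]
Since $\bar x_{k+1}=p_{k+1}+u/K$ and $\pi_j/M=1/(K\theta_j)$, we have $r_{k+1}^j=(1-\theta_j)(r_k^j-d_k)$. So Lemma \ref{scales} applies to every realization, and we use its notation $e_k^j$ and $W$.

\begin{lemma}\label{energy}
$\E\cE^+\le\cE-c\,\E\big[W+\|u\|^2/A\big]+C\ell s\eps$.
\end{lemma}
\begin{proof}
Since $f+\frac\rho2\|\cdot\|^2$ is convex,
\[
f(a_{k+1}^j)-f(a_k^j)\le\theta_j\big[f(p_{k+1})-f(a_k^j)+\tfrac\rho2\|p_{k+1}-a_k^j\|^2\big].
\]
Apply Lemma \ref{oracle} with $w=a_k^j$, multiply by $2s\pi_j$, and sum over $j$. Use $s\pi_j\theta_j=Mh$ and
\[
2\ip{d_k}{r_k^j}-\|d_k\|^2=\|r_k^j\|^2-\|r_{k+1}^j\|^2-\theta_j(2-\theta_j)\|e_k^j\|^2 .
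\]
If $W^{(k)}\ge0$ denotes the contribution of step $k$ to $W$, the result is
\begin{align}
2s\E[P_{k+1}-P_k]\le{}&\E\big[2\ip{d_k}u+R_k-R_{k+1}-W^{(k)}\big]+2h\ell\delta_k\notag\\
&+\rho s\pi_0\sum_j\E\big[\|\bar x_k-a_k^j\|^2+\|p_{k+1}-a_k^j\|^2\big].\label{step}
\end{align}
The two vectors in the last line are $e_k^j+d_k+\pi_ju/M$ and $e_k^j+\pi_ju/M$. As $\pi_0\le\theta_j$ and $K\pi_0=M$, that line sums over $k$ to at most $C\rho s\,\E[\|u\|^2+W]$. Hence
\begin{equation}\label{within}
\E[2sP_K+R_K]\le2sP_0+R_0+\E\big[2\ip bu-W+C\rho s(\|u\|^2+W)\big]+C\ell s\eps .
\end{equation}

It remains to account for the server step. Let $v=u-b$. By \eqref{dyn}, the initial residuals of the next round are
\[
x^+-a_K^j-\frac{\pi_j}Mu^+=\Big(r_K^j+\frac{\pi_j}Mb\Big)+\frac{\pi_j}M\omega v+\Big(1-\frac{(1-\omega)\pi_j}M\Big)\xi .
\]
The first bracket has norm at most $C\sqrt W$ by \eqref{sup}. The coefficient of $\xi$ lies in $[0,1]$, and all cross terms with $\xi$ have mean zero. Expand the squares and use $(1-\omega)^2\le1-\omega$, Lemma \ref{drift} and \eqref{gap}:
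\begin{align}
\E\big[\|u^+\|^2+R_0^+\big]
&\le\E\Big[(1-\omega+\omega^2)\|v\|^2+M\sum_j\big\|r_K^j+\tfrac{\pi_j}Mb\big\|^2+C\omega\sqrt W\|v\|\Big]+C\ell s\eps\notag\\
&\le\E\Big[\|u\|^2-2\ip bu+R_K+(0.99+C\omega)W-\frac\omega2\|v\|^2\Big]+C\ell s\eps .\label{server}
\end{align}
The second line also uses Young's inequality and $\omega\le1/4$.

Add \eqref{within} and \eqref{server}, noting that $P_0^+=P_K$. The terms $2\ip bu$ and $R_K$ cancel. Since $\|v\|^2\ge\frac12\|u\|^2-100W$, we get
\[
\E\cE^+\le\cE-(0.01-C\omega-C\rho s)\E W-(\omega/4-C\rho s)\|u\|^2+C\ell s\eps .
\]
The claim follows from $1/A\le\omega\le2c_1$ and $\rho s\le c_1/A^2$.
\end{proof}

The next lemma adds the distance to a comparison point. All three cases of the theorem follow from it. Let $\bar f=\frac1K\sum_{k\in[K]}f(p_{k+1})$ and
\[
U(w)=2s\big(\bar f-f(w)\big)-\rho h\sum_{k\in[K]}\|\bar x_k-w\|^2+\|u\|^2+AW .
\]

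\begin{lemma}\label{master}
There is an absolute constant $\Lambda\ge2$ such that $\cH=\Lambda\cE-\|u\|^2$ satisfies $\cE\le\cH\le\Lambda\cE$ and, for every $w$ determined before the round,
\[
\E\big[\|z^+-w\|^2+A^2\cH^+\big]\le\|z-w\|^2+A^2\cH-A\,\E U(w)+C\ell A^2s\eps .
\]
\end{lemma}
\begin{proof}
By \eqref{dyn}, summation by parts and \eqref{sup},
\begin{align*}
\sum_{k\in[K]}\big(2\ip{d_k}{\bar x_k-w}-\|d_k\|^2\big)
&=2\ip b{x-w}+2\Big\langle u,\,b-\frac1K\sum_{k=1}^Kb_k\Big\rangle-\|b\|^2\\
&\le2\ip b{x-w}+C(\|u\|^2+W).
\end{align*}
Multiplying Lemma \ref{oracle} by $2h$ and summing over $k$ therefore gives
\[
\E\Big[2s(\bar f-f(w))-\rho h\sum_k\|\bar x_k-w\|^2\Big]\le2\E\ip b{x-w}+C\,\E\big[\|u\|^2+W+s\eps\big].
\]
On the other hand, \eqref{dyn} gives the identity
\[
\E\big[\|z^+-w\|^2-A^2\|u^+\|^2\big]=\|z-w\|^2-A^2\|u\|^2-2A\E\ip b{x-w}+A^2\omega(2-\omega)\E\|u-b+\xi\|^2 .
\]
Its last term is at most $CA\,\E[\|u\|^2+W+s\eps]$. Eliminate $\E\ip b{x-w}$ between these two displays, and add $\Lambda A^2$ times Lemma \ref{energy}. The terms in $\|u\|^2$ and $W$ that remain are at most
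\[
CA\,\E\big[\|u\|^2+W\big]-c\Lambda A\,\E\big[\|u\|^2+AW\big].
\]
For large $\Lambda$ this is at most $-A\,\E[\|u\|^2+AW]$.
\end{proof}

We will also use the following consequence of \eqref{dyn} and \eqref{sup}:
\begin{equation}\label{near}
\|\bar x_k-z\|^2+\|p_{k+1}-z\|^2\le C\big(A^2\|u\|^2+W\big),\qquad k\in[K].
\end{equation}

For convex losses, $U(x^*)$ controls the new energy, and the energy controls the last iterate.

\begin{lemma}\label{convex}
Let $\rho=0$ and $U=U(x^*)\ge0$. Then
\begin{align}
\E\cH^+&\le\tfrac13\cH+C\,\E U+C\ell s\eps,\label{close}\\
\E f(x^+)-f^*&\le C\big(\cE/s+\ell\eps+qLs^2\sigma^2\big).\label{last}
\end{align}
\end{lemma}
\begin{proof}
By \eqref{sup}, $R_k\le20(J+1)^2W\le20AW\le20U$. Summing \eqref{step} from $k$ to $K-1$ gives
\[
2s\E[P_K-P_k]\le\E\big[2\ip{b-b_k}u+R_k\big]+C\ell s\eps\le C\,\E U+C\ell s\eps .
\]
By convexity, $\theta_jf(a_k^j)\le f(a_k^j)-f(a_{k+1}^j)+\theta_jf(p_{k+1})$. Sum over $k$, divide by $K\theta_j\ge3$, and average with the weights $\pi_j$. This gives
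\[
\frac1K\sum_{k\in[K]}P_k\le\frac13P_0+\bar f-f^* .
\]
Together these bounds give $2s\E P_K\le\frac13\cdot2sP_0+C\,\E U+C\ell s\eps$. By \eqref{server}, $\E[\|u^+\|^2+R_0^+]\le C\,\E U+C\ell s\eps$. Since $\cH^+\le\Lambda\cE^+$ and $2\Lambda sP_0\le\cH$, we obtain \eqref{close}.

For \eqref{last}, first let $Ls\le1$. Smoothness and $\|\nabla f\|^2\le2L(f-f^*)$ give
\[
f(x^+)-f^*\le2\big(f(a_K^j)-f^*\big)+L\|x^+-a_K^j\|^2 .
\]
Averaged with the weights $\pi_j$, the right side is at most $2\cE^+/s$. Now apply Lemma \ref{energy}.

Let $Ls>1$. Client $i$ runs SGD with step $h$ on the convex function $\psi_i(y)=f_i(y)-\ip uy/s$. The calculation \eqref{single}, applied to $\psi_i$, gives
\[
\E[\psi_i(x_{i,k+1})-\psi_i(w)]\le\frac1{2h}\E\big[\|x_{i,k}-w\|^2-\|x_{i,k+1}-w\|^2\big]+h\sigma_l^2 .
\]
We use the suffix argument of \cite{sz}. Let $m_n$ be the mean of $\E\psi_i(x_{i,k})$ over $K-n<k\le K$. For $n<K$, taking $w=x_{i,K-n}$ and summing over the last $n$ steps gives $m_n\le\E\psi_i(x_{i,K-n})+h\sigma_l^2$. Hence $m_n\le m_{n+1}+h\sigma_l^2/(n+1)$. To bound $m_K$, take $w=a:=\sum_j\pi_ja_0^j$. Then
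\[
\E\psi_i(x_{i,K})=m_1\le\psi_i(a)+\frac{\|x-a\|^2}{2s}+h\sigma_l^2(1+\log K).
\]
Average over $i$, and use Lemmas \ref{jensen} and \ref{drift} together with $s\sigma^2\log K\le C\ell\eps$:
\[
\E f(\bar x_K)-f^*\le P_0+\frac1s\E\ip u{x-a+u-b}+\frac{\|x-a\|^2}{2s}+C\ell\eps .
\]
We have $\|x-a\|^2\le2\cE$. Lemma \ref{energy} and $\cE^+\ge0$ give $\E\|b\|^2\le100\,\E W\le C(\cE+\ell s\eps)$. So the right side is at most $C(\cE/s+\ell\eps)$. Finally, $\E f(x^+)\le\E f(\bar x_K)+\frac L2\E\|\xi\|^2$, and Lemma \ref{drift} gives \eqref{last}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
From here on expectations are unconditional.

In both convex cases, start all anchors at $x^*$, so that $\cE_0=\ell D$. By \eqref{close}, there is an absolute $c_2\in(0,1]$, independent of $c_1$, with
\[
\tfrac12\E U_t\ge3c_2\E\cH_{t+1}-c_2\E\cH_t-C\ell s\eps .
\]
Lemma \ref{master} with $w=x^*$ then gives
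\begin{align}
&\E\big[\|z_{t+1}-x^*\|^2+(A_t^2+3c_2A_t)\cH_{t+1}\big]\notag\\
&\qquad\le\E\Big[\|z_t-x^*\|^2+(A_t^2+c_2A_t)\cH_t-\frac{A_t}2U_t\Big]+C\ell A_t^2s\eps .\label{rec}
\end{align}

\emph{Strongly convex case.} Take $\tau=0$, $s=\alpha^2/\mu$ and
\[
\alpha\le\alpha_{\max}:=\min\big\{c_1/\ell,\sqrt{K/(10\kappa)}\big\}.
\]
Then \eqref{standing} holds, $A=1/\alpha$ and $1/\mu=sA^2$. By strong convexity and \eqref{near}, in every round
\[
\|z-x^*\|^2\le\frac4\mu(\bar f-f^*)+C\big(A^2\|u\|^2+W\big)\le CA^2U .
\]
So \eqref{rec} shows that $\Phi_t=\|z_t-x^*\|^2+(A^2+3c_2A)\cH_t$ satisfies
\[
\E\Phi_{t+1}\le(1-c\alpha)\E\Phi_t+C\ell A^2s\eps .
\]
Since $\Phi_0\le C\ell A^2D$, we get $\E\cE_t\le C\ell(De^{-c\alpha t}+s\eps/\alpha)$. Applying \eqref{last} in round $T-1$ yields
\[
\E f(x_T)-f^*\le C\ell\left(\frac{\mu D}{\alpha^2}e^{-c\alpha T}+\frac\alpha\mu\Big[\bar\sigma^2+\min\{1,\kappa\alpha^2\}\sigma^2+q\kappa\alpha^3\sigma^2\Big]\right).
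\]
With this $c$, choose $\alpha=\min\{\alpha_{\max},\log(e+\mu DT^2/Z)/(cT)\}$, or $\alpha=\alpha_{\max}$ if $Z=0$. The noise terms are then $\tO(Z)$. If $\alpha<\alpha_{\max}$, the first term is at most $C\ell Z$. Otherwise it is bounded by the exponential term of the theorem, because $\alpha_{\max}\ge c\gamma$ and $\mu/\alpha_{\max}^2\le C(\ell^2\mu+L/K)$.

\emph{General convex case.} Take $\alpha=c_1/\ell$, $\tau=c_1$ and $s\le K/(10L)$. For small $c_1$ we have $\tau'\le c_2/2$, and hence $A_{t+1}^2+c_2A_{t+1}\le A_t^2+3c_2A_t$. Drop $U_t\ge0$ in \eqref{rec} and telescope:
\[
A_{T-1}^2\,\E\cE_{T-1}\le C\ell A_0^2D+C\ell TA_{T-1}^2s\eps .
\]
Here $A_0\le C\ell$ and $A_{T-1}\ge cT$. By \eqref{last},
\[
\E f(x_T)-f^*\le C\ell^3\left(\frac D{sT^2}+Ts\bar\sigma^2+T\min\{s,Ls^2\}\sigma^2+qLs^2\sigma^2\right).
\]
Choose the largest $s\le K/(10L)$ at which none of the last three terms exceeds the first. Either $s=K/(10L)$, or one of those terms equals the first. These four possibilities give the four terms of part 2.

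If $qK\le T$, then $Ls\le K$ implies $qLs^2\sigma^2\le T\eps$. In both convex cases, $T\eps$ is bounded up to logarithms by the other terms, so the last term can be omitted.

\emph{Non-convex case.} Take $\tau=0$ and start all anchors at $x_0$, so that $\cH_0=2\Lambda sF$. In each round let $w$ attain the minimum defining $\varphi(z)$. Then
\begin{gather*}
f(p_{k+1})-f(w)\ge2\rho\|z-w\|^2-2\rho\|p_{k+1}-z\|^2,\\
\|\bar x_k-w\|^2\le2\|z-w\|^2+2\|\bar x_k-z\|^2 .
\end{gather*}
By \eqref{near} and $\rho sA^2\le c_1$,
\[
U(w)\ge2\rho s\|z-w\|^2-C\rho s\big(A^2\|u\|^2+W\big)+\|u\|^2+AW\ge2\rho s\|z-w\|^2 .
\]
Multiply Lemma \ref{master} by $2\rho$ and add $f(w)$. Since $\varphi(z^+)\le f(w)+2\rho\|z^+-w\|^2$ and $\nabla\varphi(z)=4\rho(z-w)$,
\[
\E\big[\varphi(z_{t+1})+2\rho A^2\cH_{t+1}\big]\le\E\Big[\varphi(z_t)+2\rho A^2\cH_t-\frac{As}4\|\nabla\varphi(z_t)\|^2\Big]+C\ell\rho A^2s\eps .
\]
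We have $\varphi\ge f^*$, $\varphi(z_0)\le f(x_0)$ and $\rho A^2\cH_0\le CF$.

For $\eta>0$, set $\alpha=\rho\eta/c_1$ and $s=\alpha\eta$. Then $As=\eta$ and $\rho s=c_1\alpha^2$, and \eqref{standing} holds whenever
\[
\eta\le\eta_{\max}:=\min\Big\{\frac{c_1^2}{\ell\rho},\sqrt{\frac{c_1K}{10L\rho}}\Big\}.
\]
Telescoping gives
\[
\frac1T\sum_{t\in[T]}\E\|\nabla\varphi(z_t)\|^2\le C\ell\left(\frac F{\eta T}+\rho\eta\bar\sigma^2+\min\{\rho\eta,L\rho^2\eta^3\}\sigma^2\right).
\]
Choose the largest $\eta\le\eta_{\max}$ at which neither of the last two terms exceeds the first. This gives part 3.
\end{proof}

\subsection{Proof of Proposition \ref{lower}}

Let $h=\alpha\eta_l$ and $\chi=\eta_g/(K\eta_l)$. On $f_i(x)=\lambda x^2/2$, each local increment is $1-h\lambda$ times the previous one. With $x_{-1}=x_0$, the server iterates therefore satisfy
\[
x_{t+1}-x_t=(1-\alpha)\Pi(\lambda)(x_t-x_{t-1})-Q(\lambda)x_t,
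\]
where
\[
\Pi(\lambda)=\frac1K\sum_{k\in[K]}(1-h\lambda)^k,\qquad Q(\lambda)=\chi Kh\lambda\,\Pi(\lambda)=\chi\big(1-(1-h\lambda)^K\big).
\]
The characteristic roots $\zeta_1,\zeta_2$ satisfy $(1-\zeta_1)(1-\zeta_2)=Q(\lambda)$.

Suppose the claim fails for every $\lambda\in[\mu,L]$. Then $Q(\lambda)\ne0$, since otherwise $x_t=x_0$ for all $t$. So neither root equals one. The identity $x_t-\zeta_2x_{t-1}=\zeta_1^t(1-\zeta_2)x_0$, and the same identity with the roots exchanged, show that both roots have modulus less than $1-\sqrt{12K/\kappa}$. Hence
\begin{equation}\label{Qrange}
12K/\kappa<|Q(\lambda)|\le4\qquad\text{for all }\lambda\in[\mu,L].
\end{equation}

Let $m=\max\{1,|1-h\mu|\}^{K-1}$, so that $|Q(\mu)|\le(K/\kappa)\,\chi hLm$. There are three cases.
\begin{itemize}
\item If $hL\le1$, then $m=1$ and $\chi hL\le Q(L)\le4$.
\item If $1<hL\le3$, then $1/h\in[\mu,L]$, so $m=1$ and $\chi=Q(1/h)\le4$.
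\item If $hL>3$, then $m\le(hL-1)^{K-1}$, and
\[
4\ge|Q(L)|\ge\chi(hL-1)^{K-1}(hL-2)\ge\chi hLm/3 .
\]
\end{itemize}
In every case $\chi hLm\le12$. Thus $|Q(\mu)|\le12K/\kappa$, which contradicts \eqref{Qrange}. \qed

\end{document}
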